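# Local Minima and an Exponential Barrier for Smooth Thresholding Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang's thresholding neural network (TNN) learns a threshold by gradient descent on the mean square error (MSE). In white Gaussian noise, the MSE of standard soft-thresholding has at most one minimum, and the same was expected of the network's infinitely differentiable soft-thresholding function. It is shown that this fails for every positive smoothing parameter. For fixed smoothing and noise level, and a large number $N$ of samples, the MSE can have at least a constant times $N^{1/7}$ local minima. The worst-case ratio of a local minimum to the global optimum is exactly of order $N^{1/6}$. A general bound explains the failure. Suppose that an activation function stays within a fixed distance of soft-thresholding, removes pure noise as the threshold grows, and has a quasi-convex MSE for every signal. Then the noise power it passes must decay exponentially in the threshold, and gradient flow from a large threshold is exponentially slow. This exponential order is attained. The MSE has at most one stationary point for softplus and Gaussian smoothing of any width, and for every even log-concave kernel whose standard deviation is at most $1/15$ of that of the noise.**

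***Index Terms*—Adaptive noise reduction, local minima, log-concavity, mean square error (MSE), softplus, soft-thresholding, thresholding neural network (TNN).**

## I. Introduction

Thresholding the coefficients of an orthogonal transform is a basic method of noise reduction [2], [3]. Its performance depends on the threshold. The thresholding neural network (TNN) of Zhang [1] treats the thresholding function as an activation function and learns the threshold by gradient descent.

Two ideas support this design. First, in white Gaussian noise, the mean square error (MSE) of standard soft-thresholding has at most one minimum, whatever the signal [1, Theorem 1]. Second, the standard function is replaced by an infinitely differentiable one, whose gradient remains useful when the threshold exceeds the data. This property is called *adjustability* in [1]. The uniqueness theorem is proved only for the standard function. Remark 4 after that theorem expects it to hold for the smooth function too.

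Later, Mousavi, Maleki, and Baraniuk [4] proved quasi-convexity of the standard soft-thresholding risk for general signal distributions and used it to tune approximate message passing. Their risk estimate uses a Gaussian-smoothed function, but their quasi-convexity result concerns the unsmoothed one, and the smoothing is sent to zero. Multiple local minima are known for the empirical loss of a single neuron [5] and for cross-validation in ridge regression [6]. Those results do not address the expected error as a function of a threshold.

Three questions therefore arise: 1) Does uniqueness survive the smoothing used in [1], and how bad can a local minimum be? 2) How much adjustability is compatible with uniqueness? 3) Which smooth functions keep the guarantee?

In this paper, these questions are studied for white Gaussian noise. For fixed smoothing and noise level and large $N$, the function of [1] is shown to have at least $cN^{1/7}$ local minima for some signals of length $N$. Its worst local minimum loses a factor of order exactly $N^{1/6}$. Next, consider any function that stays within a fixed distance of soft-thresholding and removes pure noise as the threshold grows. If its risk is quasi-convex for every signal, the noise power that it passes is proved to decay exponentially. Finally, uniqueness is proved for two classes of log-concave smoothing kernels. One of them includes softplus smoothing, which attains the exponential order. To our knowledge, uniqueness for all signals had not been proved or disproved for any of these smooth functions.

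Section II fixes the notation. Sections III, IV, and V treat the three questions in turn. Examples appear in Section VI and conclusions in Section VII.

## II. Soft-Thresholding and Its Smooth Versions

### A. The Risk of One Channel

The channels of a TNN are optimized separately, so one channel is considered. The observations are $y_i=x_i+n_i$, $i=0,\dots,N-1$. The signal is deterministic, and the $n_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. For an activation function $\eta$ and a threshold $t\ge0$, let

$$J(t|x)=\tfrac12E\{(\eta(x+n,t)-x)^2\},\qquad J(t)=\sum_iJ(t|x_i).\tag{1}$$

The noisy-reference objective of [1] and Stein's unbiased risk estimate [9] both have mean $J$, up to constants. Our results thus apply to the means of these objectives.

The risk is *quasi-convex* if there are no $t_1<t_2<t_3$ with $J(t_2)>\max\{J(t_1),J(t_3)\}$. The *leakage* is the output power for pure noise,

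$$V(t)=E\{\eta(n,t)^2\}=2J(t|0).$$

The standard soft-thresholding function is $\eta_s(y,t)=\operatorname{sgn}(y)(|y|-t)_+$. The smooth function of [1] is

$$\eta_{st}(y,t)=y+\tfrac12\Big(\sqrt{(y-t)^2+\lambda}-\sqrt{(y+t)^2+\lambda}\Big),\qquad\lambda>0.\tag{2}$$

### B. Smoothing by a Kernel

We smooth by convolution, as Chen and Mangasarian [7] did for the plus function. A *kernel* is an even probability density $k$ that is nonincreasing on $[0,\infty)$ and has a finite first absolute moment. Let $W$ have density $k$ and be independent of the noise. Let $K$ be its distribution function and $\rho(u)=E(u+W)_+$. The smoothed function is

$$\eta(y,t)=E\,\eta_s(y+W,t)=\rho(y-t)-\rho(-y-t).\tag{3}$$

The function (2) is the case

$$\rho(u)=\tfrac12\big(u+\sqrt{u^2+\lambda}\big),\qquad k(u)=\tfrac{\lambda}{2}(u^2+\lambda)^{-3/2}.\tag{4}$$

This $\rho$ is also called squareplus, and Barron [8] notes that its kernel is a Student density with two degrees of freedom.

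The function (3) is odd in $y$. Differentiation gives

$$\partial_y\eta=K(y-t)+K(-y-t)\in[2K(-t),1],\tag{5}$$

$$w(y,t)\triangleq-\partial_t\eta=K(y-t)-K(-y-t).\tag{6}$$

The lower bound in (5) holds because $k(y-t)\ge k(y+t)$ for $y\ge0$. The function $w$ is odd in $y$ and equals $P(|W-t|<y)$ for $y\ge0$.

Since $\rho(u)-u_+=\rho(-|u|)$, we have $|\eta-\eta_s|\le\rho(0)$. Dominated convergence gives $V(t)\to0$ as $t\to\infty$. By (5),

$$\operatorname{Var}\eta(x+n,t)\ge4\sigma^2K(-t)^2\quad\text{for every }x.\tag{7}$$

Finally, with $y=x+n$,

$$J'(t|x)=-E\{(\eta(y,t)-x)\,w(y,t)\}.\tag{8}$$

At $t=0$ we have $\eta=y$ and $w=2K(y)-1$, so $J'(0)<0$. Every local minimum is therefore a stationary point with $t>0$.

## III. Local Minima of the Smooth TNN

Rescaling replaces $\lambda$ by $\lambda/\sigma^2$, so $\sigma=1$ is assumed in this section.

*Theorem 1:* Let $\eta=\eta_{st}$ with any fixed $\lambda>0$. There are constants $c,C>0$, depending only on $\lambda$, such that the following hold for all sufficiently large $N$.

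1) For some signal of length $N$, the risk has at least $cN^{1/7}$ local minima, separated by local maxima.

2) For some signal of length $N$ with one nonzero sample, there is a local minimum $t$ with $J(t)\ge cN^{1/6}\inf_sJ(s)$.

3) For every signal of length $N$, every stationary point $t$ satisfies $J(t)\le CN^{1/6}\inf_sJ(s)$.

The proof is given in Appendix A.

*Remarks:*

1) The expectation in [1, Remark 4] is thus false for every $\lambda>0$. Parts 2 and 3 determine the order of the worst-case loss. The exponent $1/7$ is not claimed to be optimal.

2) The cause is the tail of (4). For large $t$, each zero sample contributes about $-\lambda^2/(2t^5)$ to $J'$. Many zero samples together can then push the threshold upward after it has passed the useful signal samples.

3) The theorem concerns long channels. It does not assert that the test signals of [1] have more than one minimum.

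## IV. On the Limits of Adjustability

The algebraic tail of (4) is also what makes (2) adjustable. For any fixed nonzero signal, $J'(t)$ is at least a constant times $t^{-3}$ for large $t$ (Lemma 1 in Appendix A). A slowly decaying gradient is likewise suggested as a possible advantage of squareplus in [8]. The next theorem shows that such a gradient is incompatible with uniqueness. It does not require the form (3).

*Theorem 2:* Let $\eta$ be a measurable function with $|\eta(y,t)-\eta_s(y,t)|\le M$ for all $y$ and all $t\ge0$, and suppose that $V(t)\to0$ as $t\to\infty$. Put $\mu=M+\sigma$. If $J$ is quasi-convex for every signal of every length, then

$$V(t)\le2\mu^2\,2^{-t/(6\mu)},\qquad t\ge0.\tag{9}$$

Moreover, fix a signal for which $J$ is continuously differentiable. Then gradient flow $\dot t=-J'(t)$ needs time at least $c\,2^{t_0/(12\mu)}$ to move from $t_0\ge1$ to $t_0-1$. Here $c>0$ depends only on the signal, $M$, and $\sigma$.

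*Proof:* Write $R(t,x)=2J(t|x)$ for $x\ge0$. We have $|\eta(x+n,t)-\eta_s(x,t)|\le M+|n|$ and $x-\eta_s(x,t)=\min(t,x)$. The triangle inequality in $L^2$ gives

$$\big|\sqrt{R(t,x)}-\min(t,x)\big|\le\mu.\tag{10}$$

Fix $s\ge6\mu$. For every $s'>s$, (10) implies

$$R(s,s)-R(s-6\mu,s)\ge(s-\mu)^2-(s-5\mu)^2\ge4\mu s,$$

$$R(s',s)-R(s,s)\le(s+\mu)^2-(s-\mu)^2=4\mu s.$$

Suppose that $V(s)>V(s-6\mu)/2$. Then $V(s)>0$ and $V(s-6\mu)-V(s)<V(s)$. Since $V$ tends to zero, there are $s'>s$ and positive integers $N_0,N_1$ such that

$$V(s-6\mu)-V(s)<4\mu s\,N_1/N_0<V(s)-V(s').$$

Take $N_1$ samples equal to $s$ and $N_0$ samples equal to zero. The last three displays give $J(s)>J(s-6\mu)$ and $J(s)>J(s')$, contradicting quasi-convexity. Hence $V(s)\le V(s-6\mu)/2$ for all $s\ge6\mu$. Also $V\le\mu^2$ by (10), and (9) follows.

For the second statement, let $L_x(n)=\exp\{(xn-x^2/2)/\sigma^2\}$. A change of measure gives

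$$2J(t|x)-x^2=E\{\eta(n,t)\,(\eta(n,t)-2x)\,L_x(n)\}.$$

Since $|\eta(n,t)|\le|n|+M$, the Cauchy–Schwarz inequality bounds the modulus of the right side by $C\sqrt{V(t)}$, with $C$ independent of $t$. By (9), it follows that $|J(t_0-1)-J(t_0)|\le C'2^{-t_0/(12\mu)}$. If the flow moves from $t_0$ to $t_0-1$ in time $\Theta$, then

$$1=\Big(\int_0^\Theta\dot t\Big)^2\le\Theta\int_0^\Theta\dot t^{\,2}=\Theta\,[J(t_0)-J(t_0-1)].$$

This proves the bound on $\Theta$. ■

*Remarks:*

1) By (7) and (9), a kernel can give quasi-convexity for all signals only if $K(-t)$ decays at least exponentially. No algebraically decaying kernel can repair (2).

2) Some closeness to $\eta_s$ is needed. Linear shrinkage $y/(1+t)$ has a quasi-convex risk and leakage $\sigma^2/(1+t)^2$.

3) The time bound concerns gradient flow with a fixed learning rate. It does not restrict bisection or other methods that rescale the gradient.

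## V. Smooth Functions with at Most One Optimal Solution

*Theorem 3:* Let $\eta$ be given by (3). Suppose that the kernel satisfies one of the following conditions.

1) $k=e^{-U}$, where $U:\mathbb R\to\mathbb R$ is even and convex, and $U'$ is concave on $(0,\infty)$.

2) $k$ is log-concave and has standard deviation at most $\sigma/15$.

Then, for every signal, $J$ has at most one stationary point. If such a point exists, $J$ decreases strictly before it and increases strictly after it. Otherwise, $J$ is strictly decreasing.

The proof is given in Appendix B.

*Remarks:*

1) Condition 1 does not involve $\sigma$ and is preserved by rescaling the kernel. It resembles the condition of Ellis, Monroe, and Newman [12] for correlation inequalities, with concavity of $U'$ in place of convexity.

2) The logistic kernel of scale $\delta$ has $U'(u)=\delta^{-1}\tanh(u/2\delta)$ and satisfies condition 1. Its $\rho$ is the softplus function [10], and (3) becomes

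$$\eta(y,t)=\delta\ln\frac{1+e^{(y-t)/\delta}}{1+e^{(-y-t)/\delta}}.\tag{11}$$

This function is infinitely differentiable, and $\partial_t\eta\ne0$ whenever $y\ne0$. It therefore has the smoothness and the nonzero gradient sought in [1], together with uniqueness.

3) The function (11) shows that the exponential order in Theorem 2 is sharp. It lies within $M=\delta\ln2$ of $\eta_s$, and (7) gives $V(t)\ge\sigma^2e^{-2t/\delta}=\sigma^24^{-t/M}$. For every $M\ge\sigma$, the exponent in (9) is thus optimal up to a factor of 24.

4) The Gaussian kernel also satisfies condition 1. Hence the smoothed function used in [4] has a quasi-convex risk (1) at every fixed width.

## VI. Examples

### A. A Signal with One Nonzero Sample

Let $\sigma=1$ and take the signal $(A,0,\dots,0)$, where $A=\epsilon N^{1/4}$ and $\epsilon$ is the small constant chosen in Appendix A. With the function (2), the optimal risk is of order $N^{1/3}$, by (12) below. Gradient flow started anywhere in $[2A,\infty)$ remains there, and its risk stays above $cN^{1/2}$.

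With the function (11) and fixed $\delta$, we have $|\eta(y,t)|\le\delta e^{(|y|-t)/\delta}$. Thus $V(t)\le Ce^{-2t/\delta}$, while $J(t|A)\le1+t^2$. The choice $t=(\delta/2)\ln N$ gives risk $O(\ln^2N)$. By Theorem 3, there is no local minimum other than the global one.

### B. Common Kernels

Table I collects the consequences of Theorems 2 and 3. Within the generalized Gaussian family with $0<\gamma\le2$, the answer is complete at every width: the risk is quasi-convex for all signals exactly when $\gamma\ge1$.

**TABLE I. Quasi-Convexity for All Signals in White Gaussian Noise**

| Kernel | Width | Quasi-convex for all signals |
|---|---|---|
| Student with more than one degree of freedom, including (4) | any | no |
| $\propto\exp(-\lvert u/\delta\rvert^\gamma)$, $0<\gamma<1$ | any | no |
| $\propto\exp(-\lvert u/\delta\rvert^\gamma)$, $1\le\gamma\le2$ | any | yes |
| Logistic (softplus) | any | yes |
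| Uniform, or any other even log-concave kernel | standard deviation $\le\sigma/15$ | yes |

## VII. Conclusion

The uniqueness theorem of [1] does not extend to the smooth function introduced there. In white Gaussian noise and for fixed smoothing, the worst local minimum loses a factor of order $N^{1/6}$. Among uniform approximations of soft-thresholding with vanishing leakage, quasi-convexity for all signals forces the leakage to decay exponentially. Softplus smoothing attains this order and preserves uniqueness at every width.

Two problems remain open: the exact order of the largest number of local minima for (2), and whether the width restriction in condition 2 of Theorem 3 can be removed.

## Appendix A: Proof of Theorem 1

Here $\sigma=1$ and $\eta=\eta_{st}$. Constants, including those implied by $O(\cdot)$ and $\asymp$, depend only on $\lambda$ and may change from line to line.

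*Lemma 1:* Put $T=1+t$ and $m=\min(|x|,T)$. For all $x$ and all $t\ge0$,

$$J(t|x)\asymp m^2+T^{-4},\tag{12}$$

$$cm^2T^{-3}-CT^{-5}\le J'(t|x)\le Cm^2T^{-1}-cT^{-5}.\tag{13}$$

For $t\ge1$,

$$J'(t|x)\le Cx^2t^{-3}\quad\text{if }|x|\le t/2,\tag{14}$$

$$J'(t|0)=-\tfrac12\lambda^2t^{-5}\,(1+O(1/t)),\tag{15}$$

$$\big|J'(t|x)/t-\mathbf 1_{\{x>t\}}\big|\le C(x-t)^{-2}\quad\text{if }x\ge0,\ x\ne t.\tag{16}$$

*Proof:* By symmetry, take $x\ge0$, and write $y=x+n$. The function $b=y-\eta$ is odd and nondecreasing in $y$. For $y\ge0$,

$$b(y,t)=\int_0^tw(y,s)\,ds\le\min(y,t).$$

By (8),

$$J'(t|x)=xE\{w\}-E\{\eta w\}=E\{(b-n)w\}.\tag{17}$$

Since $bw\ge0$ and $|w|\le1$, we have $-1\le J'(t|x)\le T$.

By (4), $k(u)\asymp(1+|u|)^{-3}$, and $K(-u)\asymp(1+u)^{-2}$ for $u\ge0$. The density $q$ of $n+W$ also satisfies $q(u)\asymp(1+|u|)^{-3}$, and $E\{w\}=\int_{t-x}^{t+x}q$. For $t\ge1$ and $0<|y|\le3t/4$, (5) and (6) give

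$$\eta/y\asymp t^{-2},\qquad w/y\asymp t^{-3}.\tag{18}$$

The event $|n|>t/4$ has probability at most $2e^{-t^2/32}$, and $|\eta|\le|y|$. Hence, for $t\ge1$ and $x\le t/2$,

$$xE\{w\}\asymp x^2t^{-3},\quad E\{\eta w\}\le C(1+x^2)t^{-5},\quad E\{\eta^2\}\le C(1+x^2)t^{-4}.\tag{19}$$

As $\eta w\ge0$, this proves (14).

*Proof of (12).* We have $|\eta(x+n,t)-x|\le|n|+\min(x,t)$. This gives the upper bound if $x\ge1$ or $t\le2$. In the remaining case, the last estimate in (19) gives it.

For the lower bound, write $2J(t|x)=\operatorname{Var}\eta+(E\{b\})^2$. The variance is at least $cT^{-4}$ by (7), which suffices if $t\le1$. If $t\ge1$, then also

$$E\{b\}=\int_0^xP(|u+n+W|\le t)\,du\ge\min(x,t/2)\,P(|n+W|\le\tfrac12)\ge cm.$$

*Upper bound in (13).* The product $\eta w$ is nondecreasing in $|y|$. Therefore

$$E\{\eta w\}\ge P(|x+n|\ge1)\,\eta(1,t)\,w(1,t)\ge cT^{-5}.$$

Also $E\{w\}\le Cx/T$. This follows from the boundedness of $q$ if $t\le1$, from (19) if $t\ge1$ and $x\le t/2$, and from $w\le1$ otherwise. Now (17) gives the bound for $x\le T$. For $x>T$, use $J'(t|x)\le T\le2T-T^{-5}$.

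*Lower bound in (13).* For bounded $t$, the bound follows from $J'(t|x)\ge-1$ by enlarging $C$. Let $t$ be large. If $x\le t/2$, it follows from (17) and (19).

If $x>t/2$ and $|n|\le t/8$, then $y\ge3t/8$. By (18) and monotonicity, $b\ge t/4$ and $w\ge ct^{-2}$ on this event. Thus

$$J'(t|x)\ge c/t-E\{|n|\,\mathbf 1_{\{|n|>t/8\}}\}\ge c'/t,$$

which suffices because $m\le T$.

*Proof of (15).* As $u\to\infty$, we have $K(-u)=\frac{\lambda}{4}u^{-2}(1+O(u^{-2}))$ and $k(u)=\frac\lambda2u^{-3}(1+O(u^{-2}))$. For $|y|\le t/2$, (5) and (6) then give

$$\eta=\frac{\lambda y}{2t^2}\Big(1+O\Big(\frac{1+|y|}{t}\Big)\Big),\qquad w=\frac{\lambda y}{t^3}\Big(1+O\Big(\frac{1+|y|}{t}\Big)\Big).$$

Multiply these and take the expectation at $x=0$. The event $|n|>t/2$ contributes less than any power of $1/t$.

*Proof of (16).* Put $d=|x-t|$, and first suppose that $|n|\le d/2$. If $x<t$, then $|y|\le t-d/2$, so $|w|\le P(|W|\ge d/2)\le Cd^{-2}$. If $x>t$, then $y\ge t+d/2$, so $1-w(y,s)\le Cd^{-2}$ for all $s\le t$, and $|b-t|\le Ctd^{-2}$. In both cases,

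$$\big|(b-n)w-(t-n)\mathbf 1_{\{x>t\}}\big|\le C(t+|n|)\,d^{-2}.$$

When $|n|>d/2$, the left side is at most $2(t+|n|)\le8(t+|n|)n^2d^{-2}$. Taking expectations and using (17) proves (16). ■

*Proof of part 1:* Let $r=\lfloor\epsilon N^{1/7}\rfloor$, where $\epsilon>0$ is small. Define

$$u(s)=\Big(\frac{(N-r)\lambda^2}{2s}\Big)^{1/6},\qquad0<s\le r.$$

This function is decreasing, and

$$|u'(s)|\ge\Delta\triangleq\frac{u(r)}{6r}\ge c\,\epsilon^{-7/6}.$$

Take the $r$ nonzero samples $u(i-\frac12)$, $i=1,\dots,r$, and $N-r$ zero samples. We evaluate $J'(t)/t$ at $t=u(s)$, where $s=j-\frac14$ or $s=j-\frac34$ and $1\le j\le r$. These thresholds satisfy $t\ge6r\Delta\ge1$.

By (15), the zero samples contribute $-s+O(s/t)=-s+O(1/\Delta)$. The distance from $t$ to the $i$th nonzero sample is at least $\Delta|i-\frac12-s|$, and $\sum_i(i-\frac12-s)^{-2}$ is bounded by an absolute constant. By (16), the nonzero samples contribute $\#\{i:i-\frac12<s\}+O(\Delta^{-2})$. Consequently,

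$$\frac{J'(t)}{t}=\begin{cases}\ \ \,\frac14+O(1/\Delta),&s=j-\frac14,\\[2pt]-\frac14+O(1/\Delta),&s=j-\frac34.\end{cases}$$

Choose $\epsilon$ so that the errors are smaller than $1/4$. Since $J'(0)<0$, the sign of $J'$ alternates along

$$0<u(r-\tfrac14)<u(r-\tfrac34)<\dots<u(\tfrac34)<u(\tfrac14).$$

There are $r$ changes from negative to positive. They give $r$ local minima separated by local maxima.

*Proof of part 2:* Take the signal $(A,0,\dots,0)$ with $A=\epsilon N^{1/4}$. By (14) and (15), for large $N$,

$$J'(2A)\le C/A-cNA^{-5}=(C-c\epsilon^{-4})/A.$$

Fix $\epsilon$ so that this is negative. By (13), $J'(t)\ge cA^2T^{-3}-CNT^{-5}>0$ for all sufficiently large $t$. Hence $J$ has a local minimum in $(2A,\infty)$.

By (12), $J\ge cA^2\ge c'N^{1/2}$ throughout $[2A,\infty)$, whereas $J(N^{1/6})\le CN^{1/3}$. This proves part 2. Since $J'(2A)<0$, gradient flow cannot leave $[2A,\infty)$.

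*Proof of part 3:* Put $D(t)=\sum_i\min(|x_i|,1+t)^2$, and let $J'(t)=0$. Summing (13) over the samples gives

$$cNT^{-4}\le D(t)\le CNT^{-2}.\tag{20}$$

Thus $J(t)\le CD(t)$ by (12). Let $A=\max_i\min(|x_i|,T)$. Then $A\le T$ and

$$A^4\le T^2D(t)\le CN.$$

Let $s\ge0$ be any threshold, and put $S=1+s$. Comparing terms gives $D(t)\le\max(1,A^2/S^2)\,D(s)$. By (12), $J(s)\ge cD(s)$ and $J(s)\ge cNS^{-4}$. Together with (20), these yield

$$\frac{J(t)}{J(s)}\le C\max\Big(1,\frac{A^2}{S^2}\Big)\qquad\text{and}\qquad\frac{J(t)}{J(s)}\le C\,\frac{S^4}{T^2}.$$

If $A\le S$, the first bound suffices. Otherwise, take the geometric mean with weights $2/3$ and $1/3$:

$$J(t)/J(s)\le CA^{4/3}T^{-2/3}\le CA^{2/3}\le C'N^{1/6}.\qquad■$$

## Appendix B: Proof of Theorem 3

Rescale so that $\sigma=1$, and let $\phi$ be the standard normal density. The risk is twice continuously differentiable and $J'(0)<0$. It therefore suffices to prove that $J''(t)>0$ whenever $t>0$ and $J'(t)=0$. This is also the plan of the proof in [1].

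We use two standard facts. First, the distribution function of a log-concave density is log-concave [11]. Second, two nondecreasing functions of one random variable have nonnegative covariance, as do two nonincreasing functions. In particular, for positive weights $B(x)$ on a finite multiset and nonincreasing functions $\alpha,\beta$,

$$\sum_xB(x)\alpha(x)=0\quad\Longrightarrow\quad\sum_xB(x)\alpha(x)\beta(x)\ge0.\tag{21}$$

Below, sums over $x$ run through the $2N$ numbers $\pm x_i$, with multiplicity. We write

$$K_+=K(y-t),\quad K_-=K(-y-t),\quad k_+=k(y-t),\quad k_-=k(y+t).$$

Primes on functions of $y$ denote derivatives in $y$.

### A. Kernels Satisfying Condition 1

Put $\kappa=-\partial_tw=k_+-k_-$. For $y>0$, define $\ell_\pm=k_\pm/w$ and $\chi=\kappa/w$. Then

$$\chi=\ell_+-\ell_-,\qquad w'/w=\ell_++\ell_-.$$

*Step 1: The functions $k_-/k_+$, $\ell_-$, $\chi$, and $w'/w$ are nonincreasing on $(0,\infty)$.*

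Let $\psi=U'$. It is odd and nondecreasing, with a possible jump at zero. The derivative of $\ln(k_-/k_+)$ is $\psi(y-t)-\psi(y+t)\le0$, so $k_-/k_+$ is nonincreasing and at most one. The function $\ell_-$ is nonincreasing because $k_-$ decreases and $w$ increases.

Next, for $y\ne t$,

$$\frac{2\kappa'}{w'}=\big[\psi(t+y)+\psi(t-y)\big]-\frac{k_+-k_-}{k_++k_-}\,\big[\psi(t+y)-\psi(t-y)\big].$$

The subtracted term is a product of two nonnegative nondecreasing functions. The first bracket is nonincreasing for $y<t$, by concavity of $\psi$. For $y>t$ it equals $\psi(y+t)-\psi(y-t)$, which is again nonincreasing by concavity. Any jump at $y=t$ is downward. Hence $\kappa'/w'$ is nonincreasing.

Since $\kappa$ and $w$ vanish at $y=0$, $\chi(y)$ is the average of $\kappa'/w'$ over $(0,y)$ with weight $w'$. So $\chi$ is nonincreasing, and so is $w'/w=\chi+2\ell_-$.

*Step 2: A two-point inequality.* Let $\omega(y)=\int_0^yw$. For $0<y_1<y_2$, write $\Delta f=f(y_2)-f(y_1)$. We claim that

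$$\Delta\omega\cdot\Delta(-w'/w)\ \ge\ \Delta\eta\cdot\Delta(-\chi).\tag{22}$$

Put $I_\pm=\int_{y_1}^{y_2}K_\pm\,dy$ and $d_\pm=\ell_\pm(y_1)-\ell_\pm(y_2)$. By (5) and (6), the left side of (22) minus the right side is

$$(I_+-I_-)(d_++d_-)-(I_++I_-)(d_+-d_-)=2(I_+d_--I_-d_+).$$

Let $r=k_-(y_1)/k_+(y_1)>0$. By Step 1, $d_-\ge0$ and $\ell_-(y_2)\le r\ell_+(y_2)$. Hence $d_-\ge rd_+$.

The function $K_+$ increases and $K_-$ decreases. Also $k/K$ is nonincreasing, and $-y_1-t<y_1-t$. Therefore

$$\frac{I_-}{I_+}\le\frac{K_-(y_1)}{K_+(y_1)}\le r.$$

It follows that $I_-d_+\le I_-d_-/r\le I_+d_-$, which proves (22).

*Step 3: The second derivative.* For real $x$, let $E_x$ and $\operatorname{Cov}_x$ refer to the probability density $w(y,t)\phi(y-x)/B(x)$ on $y>0$, where $B(x)>0$ normalizes it. Define

$$\alpha(x)=E_x\eta-x,\qquad\beta(x)=E_x\chi.$$

The functions $\eta$, $w$, and $\kappa$ are odd. Splitting (8) and its derivative according to the sign of $y$ gives

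$$-J'(t)=\sum_xB\alpha,\qquad J''(t)=\sum_xB\,\big[E_xw+\operatorname{Cov}_x(\eta,\chi)+\alpha\beta\big].\tag{23}$$

For a continuously differentiable Lipschitz function $f$, integration by parts gives $E_xf'=E_x\{f\,(y-x-w'/w)\}$. There is no boundary term, because $w$ vanishes at zero. Taking $f=1$ shows that the second factor has mean zero, so

$$E_xf'=\operatorname{Cov}_x(f,y)+\operatorname{Cov}_x(f,-w'/w).\tag{24}$$

Apply (24) to $f=\eta$. By Step 1 and (5), $\operatorname{Cov}_x(\eta,y)\le E_x\eta'\le1$. Hence

$$\frac{d\alpha}{dx}=\operatorname{Cov}_x(\eta,y)-1\le0,\qquad\frac{d\beta}{dx}=\operatorname{Cov}_x(\chi,y)\le0.$$

At a stationary point, (21) therefore gives $\sum_xB\alpha\beta\ge0$.

Now apply (24) to $f=\omega$, which is strictly increasing. A covariance equals half the expected product of increments between two independent copies. Thus (22) gives

$$E_xw>\operatorname{Cov}_x(\omega,-w'/w)\ge-\operatorname{Cov}_x(\eta,\chi).$$

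Substituting in (23) proves $J''(t)>0$.

### B. Kernels Satisfying Condition 2

Now let $E_x$ refer to the probability density $K(x+n-t)\phi(n)/B(x)$ for $n\in\mathbb R$, and write $y=x+n$. Define

$$\alpha(x)=E_x\eta-x,\qquad\beta(x)=E_xn,\qquad G(x)=B(x)\operatorname{Cov}_x(\eta,y),$$

$$\Pi(x)=\int K_+K_-\,\phi(y-x)\,dy.$$

The function $\Pi$ is even. Also $G>0$, because $\eta'\ge K_+$. By (8), symmetry, and the substitution $z=y-t$,

$$-J'(t)=\sum_xB\alpha=\sum_x\int\big[\rho(z)-\rho(-z-2t)-x\big]K(z)\,\phi(z+t-x)\,dz.$$

Differentiating in $t$ gives

$$J''(t)=\sum_x\big[G(x)-2\Pi(x)+B\alpha\beta\big].\tag{25}$$

For $x_1<x_2$, log-concavity makes $K(x_1+n-t)/K(x_2+n-t)$ nondecreasing in $n$ where the denominator is positive. The law of $n$ under $E_x$ therefore decreases stochastically as $x$ increases. By (5), $\eta(x+n,t)-x$ is nondecreasing in $n$ and nonincreasing in $x$. Hence $\alpha$ and $\beta$ are nonincreasing, and (21) applies at a stationary point.

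Pairing $x$ with $-x$ in (25) and using $G(-x)>0$, it remains to prove

$$G(x)\ge4\Pi(x)\qquad\text{for }x\ge0.\tag{26}$$

Put $\theta=K(0.4-t)$ and $g(y)=(y-0.4)_+$. Both $\eta-\theta g$ and $y-g$ are nondecreasing. Therefore

$$G(x)\ge\theta B(x)\operatorname{Var}_xg=\theta\min_a\int(g-a)^2K_+\,\phi(y-x)\,dy\ge\theta^2\min_a\int_{0.4}^\infty(n-a)^2\phi(n)\,dn.$$

The last step restricts the integral to $n>0.4$, where $y>0.4$ and $K_+\ge\theta$. With $p=P(n>0.4)$, the last minimum equals

$$p+0.4\,\phi(0.4)-\phi(0.4)^2/p>0.098.$$

Thus $G(x)\ge0.098\,\theta^2$.

Let $\tau\le1/15$ be the standard deviation of $W$. Symmetry and Chebyshev's inequality give $K(-0.2)\le1/18$.

If $t\le0.2$, then $\theta\ge17/18$. With $W'$ an independent copy of $W$,

$$4\Pi(x)\le4\phi(0)\int K(y)K(-y)\,dy=2\phi(0)E|W-W'|\le\frac{2\tau}{\sqrt\pi}<0.076<0.098\,\theta^2.$$

If $t>0.2$, log-concavity gives $K_+K_-\le K(-t)^2$ and $K(-t)K(0.2)\le K(-0.2)\,\theta$. Hence $K(-t)\le\theta/17$, and

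$$4\Pi(x)\le4\theta^2/289\le0.098\,\theta^2.$$

This proves (26) and completes the proof. ■
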